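# When can graph neural networks be calibrated without labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) deployed on a shifted graph is often miscalibrated, and the labels needed to repair it are missing. Bahi [1] identified label-free accuracy estimation as the central obstacle. I solve this problem on sparse contextual stochastic block models with unknown class proportions, connectivity and feature distributions. One estimator recovers every bounded risk of every fixed-depth GNN at rate $n^{-1/2}$ from a single unlabeled $n$-node graph, up to the names of the classes. It requires a separation condition, which I show is necessary and sufficient for success at every average degree. It yields global and per-node recalibration that asymptotically matches an oracle holding all target labels. For two balanced classes with homophily $h$ and average degree $d$, I determine the minimax rates. When accuracy is bounded away from chance, the graph is worth order $n(2h-1)^4$ labels. Without that margin, the rate jumps from $n^{-1/4}$ to $n^{-1/2}$ at the Kesten–Stigum threshold $d(2h-1)^2=1$. Extensions cover arbitrary black boxes and graphs without block structure.

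## 1 Introduction

Recalibration compares confidence with correctness, and after a distribution shift only confidence is visible. Bahi [1] analyzed a linear GNN with Gaussian features at large degree and reduced its recalibration to estimating target accuracy. Existing estimators proved unreliable in that study. It left open both this estimation problem and per-node calibration under heterogeneous shift.

There are two obstacles. *(i)* If features and structure both shift, no numerical relation learned on the source need survive. *(ii)* Neighbouring predictions are not independent checks on each other, because message passing can make them agree when both are wrong.

Deleting edges overcomes both. Take two balanced classes and balanced predictions, and put $\theta=2h-1$ and $\alpha=2\,\mathrm{acc}-1$. Delete an edge and recompute the predictions at its ends. Their product averages to about $\theta\alpha^2$. For the ends of a deleted two-edge path, the average is about $\theta^2\alpha^2$. These two observable numbers determine $|\alpha|$, whatever the architecture. This paper develops the identity and finds its limits.

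**Contributions.**

**(C1) An exact criterion** (Theorem 1). Label-free evaluation is possible at every average degree if and only if the target is *separated*.

**(C2) Oracle calibration** (Corollary 1), including per-node temperatures.

**(C3) Minimax rates** (Theorem 2), with a phase transition at the Kesten–Stigum threshold. The lower bounds apply to every calibrator that preserves predictions.

**(C4) Extensions** (Propositions 1–3) to many classes, unrestricted networks and feature-dependent edges.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the results, Section 5 gives the algorithm, and Section 6 discusses limitations. Appendix A contains the proofs.

## 2 Related work

### 2.1 GNN calibration and graph shift

Temperature scaling [2] and its graph variants [3, 4] need representative labels. Bahi's STAC [1] does not, but it relies on an accuracy estimate that has no guarantee. Noh and Ha [5] estimate structure shift with finite-sample bounds. They use labeled source data and class-conditional feature laws that are exactly or approximately invariant.

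### 2.2 Label-free performance estimation

Confidence thresholding [6] and learned GNN evaluators [7] have no consistency guarantee under general shift. The closest rigorous work is by Steinhardt and Liang [8], who build on Dawid and Skene [9]. They recover risk up to a class permutation from three conditionally independent views, provided the loss decomposes over those views. I adopt their strategy of estimating moments and then matching classes. A GNN, however, mixes its views nonlinearly, and its outputs at different nodes are dependent.

Abraham, Gassiat and Naulet [10] find minimax rates for two-state hidden Markov models near independence. This is the closest analogue of Theorem 2, although a chain has no Kesten–Stigum transition.

### 2.3 Inference in sparse block models

Several tools are borrowed. Star moments appear in Bickel, Chen and Levina [11], and edge splitting in Abbe and Sandon [12]. The deletion identity is a Bernoulli version of the Mecke formula [13]. Moments are inverted by Prony's method [14] or spectrally [15]. Blind partitions are equitable partitions [16] with features added; Bollobás and Riordan [17] study the related question of when two kernels generate the same random tree. The lower bounds build on the second-moment method of [18]. One upper bound uses weak recovery [19, 20].

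### 2.4 Summary and positioning

| Work | Predictor | Main assumption | Guarantee |
|---|---|---|---|
| Bahi [1] | Linear GNN | Gaussian features, large degree | Temperature, given the shift |
| Noh–Ha [5] | Feature classifier | Invariant feature laws | Estimates structure shift |
| Steinhardt–Liang [8] | Decomposable loss | Independent samples, three views | Estimates risk |
| This paper | Any fixed-depth GNN | Separated target | Estimates risk; converse; binary minimax rates |

## 3 Problem setup

### 3.1 Problem statement

We observe a frozen network, a target graph $G$ on $n$ nodes, and features $X=(x_i)$. The labels $y_i\in[K]$ are hidden, and no source data are available. The network gives node $i$ an output $z_i$, which determines a prediction $\hat y_i$. The goal is to estimate

$$R(\ell)=\frac1n\sum_i\ell(z_i,y_i),\qquad |\ell|\le1 .$$

The accuracy $\mathrm{acc}$ is one such risk. For confidences $c_i$, the expected calibration error is

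$$\mathrm{ECE}=\sum_{\text{bins }I}\Big|\frac1n\sum_{i:\,c_i\in I}\big(1\{\hat y_i=y_i\}-c_i\big)\Big| .$$

### 3.2 Contextual stochastic block model

In an *independent-edge graph*, edges are independent given the labels, features and any latent variables, with probabilities $p_{ij}\le D/n$.

The contextual stochastic block model (CSBM) is the following special case. The pairs $(y_i,x_i)$ are i.i.d., class $a$ has probability $\pi_a>0$, and its features have an arbitrary law $\nu_a$ on $\mathbb R^F$. Edges have probabilities

$$p_{ij}=dB_{y_iy_j}/n,$$

where $B$ is symmetric and nonnegative and $\sum_{a,b}\pi_a\pi_bB_{ab}=1$. This formula also defines $p_{ii}$, although there are no loops.

**Definition 1.** A partition of the classes is *blind* if, for all cells $U,V$, the measure $\sum_{b\in V}B_{ab}\pi_b\nu_b$ is the same for every $a\in U$. The target is *separated* if its only blind partition consists of singletons.

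### 3.3 Networks and class names

A network has *depth $L$* if $z_i$ depends on $G$ only through the subgraph induced by the radius-$L$ ball around $i$. It may depend arbitrarily on $X$. The output may include local descriptors, such as the degree.

Permuting the hidden class names changes nothing observable, so something must fix them. Call the network *aligned* if there is $\gamma>0$ such that, with probability tending to one,

$$\mathrm{acc}\ge\frac1n\#\{i:\hat y_i=\sigma(y_i)\}+\gamma\quad\text{for every permutation }\sigma\ne\mathrm{id}.$$

For two classes this means beating chance by a margin. No other link between source and target is used.

## 4 Theoretical analysis

### 4.1 Leave-star-out moments

Place each edge of $G$ independently in a set $H$ with probability $\varepsilon\in(0,1]$, and let $G^0=G-H$. A *probe* $\phi=(\phi_i)$ is a family of depth-$L$ functions of a graph, with values in $[-1,1]$. It may be chosen using $X$, $G^0$ and independent randomness. In particular, any numbers in $[-1,1]$ computed from $(X,G^0)$ form a probe that ignores its graph argument.

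A *$k$-star* $s=(i;j_1,\dots,j_k)$ is a tuple of distinct nodes, with edges $ij_1,\dots,ij_k$. For probes $\phi,g^1,\dots,g^k$, define

$$\hat S=\frac1{n\varepsilon^k}\sum_{s\subseteq H}\phi_i(G-s)\prod_{l=1}^kg^l_{j_l}(G-s),$$

$$S=\frac1n\sum_i\phi_i(G)\prod_{l=1}^k\mu_i(g^l),\qquad \mu_i(g)=\sum_jp_{ij}g_j(G).$$

When every $g^l$ equals one probe $g$, called the *witness*, write $\hat S_k(\phi)$ and $S_k(\phi)$.

**Lemma 1 (Star moments).** *In an independent-edge graph, $\mathbb E(\hat S-S)^2\le C/n$, where $C$ depends only on $D,\varepsilon,k,L$.*

*Remark 1 (Reading the lemma).* The statistic $\hat S$ is observable. Its target $S$ couples the outputs on the full graph with the hidden quantities $\mu_i(g)$. In a CSBM, $\mu_i(g)$ depends on $i$ only through $y_i$. If its $K$ values are distinct, every class indicator is a polynomial in it.

### 4.2 The exact criterion

An untrained network serves as the witness. Let $\tilde x=(1,\mathrm{sigmoid}(x))$, with the sigmoid applied coordinatewise. Draw $\omega_1,\dots,\omega_K$ independently and uniformly from $[0,1]^{F+1}$, and set

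$$g_j=\exp\Big(-\sum_{r=1}^K\ \sum_{v:\ \mathrm{dist}_{G^0}(j,v)=K-r}\langle\omega_r,\tilde x_v\rangle\Big).\tag{1}$$

**Lemma 2 (A universal witness).** *Let the target be separated, $d>0$ and $0\le\varepsilon<1$. For almost every $\omega$, the $K$ class values of $\mu_i(g)$ converge in probability to distinct limits.*

**Theorem 1 (Label-free evaluation).** *Fix $K,\pi,B,\nu$.*

*(a) Suppose the target is separated. For every $d>0$, every network of fixed depth and every bounded loss, Algorithm 1 satisfies*

$$\hat R(\ell)=R(\ell)+O_P(n^{-1/2}),$$

*up to one permutation of the classes common to all losses. No permutation is needed for an aligned network. The algorithm knows none of $d,\pi,B,\nu$.*

*(b) Suppose a blind partition has a cell with two or more classes. There is $d_0>0$ such that the following holds for $d<d_0$. Let $\hat y_i=f(x_i)$ be any classifier that, with positive probability, predicts a wrong class in the correct cell. Then there is a second $K$-class CSBM such that no estimator is consistent for the accuracy of $f$ on both targets. If $f$ is aligned on the first, it is also aligned on the second. The unordered class proportions cannot be estimated either, in the same sense.*

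*Remark 2 (Reading the condition).* Each of the following implies separation:

- The classes have distinct expected degrees.
- The rows of $B$ are distinct and the $\nu_a$ are linearly independent.
- $B$ is invertible and the $\nu_a$ are distinct.

The first two follow directly from Definition 1. For the third, take a blind partition. The matrix $B\,\mathrm{diag}(\pi)$ maps the space of cell-constant vectors into itself, hence onto itself. So $(1_{b\in V}\nu_b(A))_b$ is cell-constant for every cell $V$ and measurable set $A$, which forces singleton cells.

The model of [1] is therefore covered whenever $h\ne1/K$, under any feature shift that keeps the class laws distinct. This includes graphs too sparse to have a giant component.

**Corollary 1 (Oracle calibration).** *Assume the setting of Theorem 1(a), with an aligned network.*

*(a) Divide the nodes into a fixed number of groups by a function of $z_i$. Assigning each group its estimated accuracy as confidence gives $\mathrm{ECE}=O_P(n^{-1/2})$.*

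*(b) Let $\ell_w$, $w\in[0,1]^m$, be smooth in $w$, with uniformly bounded derivatives of orders $0,\dots,m$. A minimizer $\hat w$ of $\hat R(\ell_w)$ satisfies $R(\ell_{\hat w})\le\min_wR(\ell_w)+O_P(n^{-1/2})$.*

Part (b) covers temperature scaling of bounded logits and smooth parametric per-node temperatures. The shift need not be homogeneous. For example, corrupting the features of a random half of the nodes only replaces each $\nu_a$ by a mixture.

### 4.3 The minimax rate

Let the labels be i.i.d. uniform on $\{\pm1\}$, and let $p_{ij}=d(1+\theta y_iy_j)/n$ with $\theta=2h-1$. Here the features may have any joint law with the labels.

Define $r_n^*(\theta_0,a_0)$ as the infimum of those $r$ for which some estimator $\hat a$ satisfies

$$\Pr\big(\mathrm{acc}\ge a_0,\ |\hat a-\mathrm{acc}|>r\big)\le\tfrac14$$

for all $|\theta|\in[\theta_0,1]$, all feature laws and all depth-$L$ networks.

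**Theorem 2 (Minimax rates).** *Fix $d>0$ and $L\ge0$. The following hold for large $n$.*

*(a) For fixed $a_0\in(\frac12,1)$, uniformly in $\theta_0\in(0,1]$,*

$$r_n^*(\theta_0,a_0)\asymp\min\{1,\ \theta_0^{-2}n^{-1/2}\}.$$

*(b) For fixed $\lambda_0<1$, uniformly in $\theta_0\in(0,1]$ with $d\theta_0^2\le\lambda_0$,*

$$r_n^*(\theta_0,\tfrac12)\asymp\min\{1,\ \theta_0^{-1}n^{-1/4}\}.$$

*For fixed $\theta_0$, the lower bound holds even if $\theta=\theta_0$ is known.*

*(c) For fixed $\theta_0\le1$ with $d\theta_0^2>1$,*

$$r_n^*(\theta_0,\tfrac12)\asymp n^{-1/2}.$$

*All upper bounds are attained with polynomial time and polynomially many network calls.*

*Remark 3 (Reading the rates).* A sample of $m$ labels estimates accuracy to order $m^{-1/2}$, so part (a) values the graph at $n(2h-1)^4$ labels. Uniform consistency is possible exactly when $|2h-1|\gg n^{-1/4}$. The jump between (b) and (c) concerns networks near chance. Above the threshold, the graph supplies a witness of its own.

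*Remark 4 (Calibration).* Always $\mathrm{ECE}\ge|\mathrm{acc}-\frac1n\sum_ic_i|$, with equality for constant confidences. Hence $r_n^*$ is also the minimax ECE over all label-free calibrators that preserve predictions.

### 4.4 Extensions

In a CSBM, let $g^b_j=1\{\hat y_j=b\}$. Let $T$ be the matrix whose column $t_a$ is $(\mu_i(g^b))_b$ for a node $i$ of class $a$. It is invertible when $B$ and the confusion matrix are.

**Proposition 1 (Many classes).** *Suppose that, with probability at least $1-\delta$, all class fractions and all singular values of $T$ are at least $\tau\in(0,1]$. Then stars with at most three edges estimate $R(\ell)$, up to a class permutation, within $C(K/(\tau\delta))^cn^{-1/2}$ with probability at least $1-2\delta$. Here $c$ is absolute and $C=C(D,\varepsilon,L)$.*

**Proposition 2 (Arbitrary black boxes).** *Let the target be separated, and let $m\to\infty$ with $m=o(\sqrt n)$. One can delete $O(m)$ edges to obtain a graph $G'$ such that:*

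*(a) the laws of $(X,y,G')$ and $(X,y,G)$ are within total variation $o(1)$;*

*(b) for any network run on $G'$, every bounded risk can be estimated within $O_P(m^{-1/2})$, up to a class permutation.*

This covers graph transformers and needs one forward pass. By (a), the deletion has asymptotically no effect on the distribution of the network's performance.

**Proposition 3 (Beyond block models).** *Consider any independent-edge graph and a depth-$L$ network. Let $b_\gamma$ be the fraction of nodes that violate*

$$\mu_i(g^{y_i})\ge\max_{b\ne y_i}\mu_i(g^b)+\gamma .$$

*For all $\gamma,\tau>0$ there is a label-free estimator such that, for losses in $[0,1]$,*

$$\mathbb E|\hat R(\ell)-R(\ell)|\le\mathbb Eb_\gamma+\tau+Cn^{-1/2},\qquad C=C(D,K,L,\gamma,\tau).$$

Here degree heterogeneity and feature-dependent edges are allowed. The condition concerns a node's *expected* neighbourhood, so it can hold even when its observed neighbours are misleading or absent.

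## 5 Leave-star-out recalibration

**Algorithm 1.** *Input:* the network, $(G,X)$, $K$ and $\varepsilon\in(0,1)$.

1. Split the edges and compute the witness (1).
2. Compute $\hat m_k=\hat S_k(1)$ for $0\le k<2K$. Solve $\sum_{l<K}\hat m_{k+l}b_l=-\hat m_{k+K}$ for $0\le k<K$.
3. Find the roots $\hat t_1,\dots,\hat t_K$ of $t^K+\sum_{l<K}b_lt^l$. Return zero if the system is singular or the roots are not real and distinct.
4. Expand $\prod_{b\ne a}(t-\hat t_b)/(\hat t_a-\hat t_b)=\sum_{k<K}\hat c_{ak}t^k$. Put $\hat J_a(\phi)=\sum_k\hat c_{ak}\hat S_k(\phi)$.
5. Number the roots so as to maximize $\sum_a\hat J_a(1\{\hat y=a\})$.
6. Return $\hat R(\ell)=\sum_a\hat J_a(\ell(z,a))$, and use it in place of a validation loss.

**Complexity.** For fixed $K,L,d,B$, the expected number of stars is $O(n)$. For a message-passing network, each star needs only a local recomputation.

**Two balanced classes.** Given a witness $g$, put

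$$\hat C=\hat S_1(\hat y)-\hat S_0(\hat y)\hat S_1(1),\qquad \hat V=\hat S_2(1)-\hat S_1(1)^2,$$

$$\hat\alpha=\frac{|\hat C|}{\sqrt{\max\{\hat V,n^{-1/2}\}}},\qquad\hat a=\frac{1+\min\{\hat\alpha,1\}}2.\tag{2}$$

With $g=\hat y$ and $\varepsilon=1$, this attains Theorem 2(a) and (b) without knowing $d$ or $h$. For part (c), the witness comes from community detection on $G^0$.

## 6 Discussion, limitations, and open problems

### 6.1 Scope of the theory

I report no experiments. Theorems 1 and 2 assume that edges are independent of features given the labels, which real graphs can violate. Proposition 3 drops that assumption but needs a margin. The constants can grow exponentially with depth. The universal witness may be poorly conditioned for large $K$, where Proposition 1 is preferable. If a shift destroys alignment, another aligned classifier or some labels must name the classes.

### 6.2 Open problems

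Theorem 1 characterizes the targets that can be evaluated at every degree. A non-separated target may become tractable at large degree, and I do not locate that threshold. Theorem 2 leaves open the case $a_0=\frac12$ with $d\theta_0^2=1$, and the sharp interpolation as $a_0\downarrow\frac12$.

## 7 Conclusion

On a separated block model, an unlabeled graph can replace a labeled validation set for any aligned fixed-depth GNN. For two balanced classes, Theorem 2 gives the statistical cost of that replacement up to constants.

## Appendix A Assumptions and proofs

### A.1 Standard tools

I use the Efron–Stein, Hoeffding and Bernstein inequalities [21], the Davis–Kahan theorem, and the following facts.

**(T1)** If $\xi_1,\dots,\xi_n$ are independent and centred, $|\xi_i|\le b$, and $0\le2ub^2<1$, then

$$\mathbb E\exp\Big(\frac un\Big(\sum_i\xi_i\Big)^2\Big)\le(1-2ub^2)^{-1/2}.$$

This follows from Hoeffding's lemma and $e^{x^2/2}=\mathbb Ee^{xZ}$, with $Z$ standard normal.

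**(T2)** Let $P,P',Q$ be laws of a graph and side information, with the same marginal for the side information. Given that information, let $Q$ have independent edges with probabilities $q_{ij}$. Let $P$ and $P'$ be mixtures of independent-edge laws, and draw their probabilities $p$ and $p'$ conditionally independently. Summing over each edge gives

$$\mathbb E_Q\Big[\frac{dP}{dQ}\frac{dP'}{dQ}\Big]=\mathbb E\prod_{i<j}\Big(1+\frac{(p_{ij}-q_{ij})(p'_{ij}-q_{ij})}{q_{ij}(1-q_{ij})}\Big).$$

All factors are nonnegative. Pairs with $p_{ij}=p'_{ij}=q_{ij}=0$ are omitted.

**(T3)** [19, Theorem 2.9] In the binary model with fixed $d\theta^2>1$ and $|\theta|<1$, there are $c_0>0$ and a polynomial-time algorithm whose output $g\in\{\pm1\}^n$ satisfies $|\frac1n\sum_ig_iy_i|\ge c_0$ with probability tending to one.

**(T4)** [22, Chapter 3] In a block model, the empirical law of labeled balls of fixed radius converges in probability to that of a Galton–Watson tree. In this tree a class-$a$ node has $\mathrm{Poisson}(dB_{ab}\pi_b)$ children of class $b$. Convergence extends to averages of bounded functions of balls carrying conditionally independent features, since two typical balls are disjoint.

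### A.2 Proof of Lemma 1

Let $\mathcal F$ contain $X$, $y$, the latent variables, $G^0$ and the choice of probes. Given $\mathcal F$, pairs belong to $H$ independently. Their probabilities are $q_e=0$ for $e\in G^0$ and

$$q_e=\frac{\varepsilon p_e}{1-(1-\varepsilon)p_e}\le\frac Dn$$

otherwise. Setting $q_{ii}=0$, we have

$$\sum_j|q_{ij}-\varepsilon p_{ij}|\le\frac Dn\big(1+D+\deg_{G^0}(i)\big).\tag{3}$$

*Conditional mean.* Write $u_s=\phi_i\prod_lg^l_{j_l}$ and $q_s=\prod_lq_{ij_l}$. The graph $G-s$ is conditionally independent of the pairs in $s$. Therefore

$$\mathbb E[\hat S\mid\mathcal F]=\frac1{n\varepsilon^k}\sum_sq_s\,\mathbb E[u_s(G-s)\mid\mathcal F].$$

If $q_s>0$, then $G-s=G$ with conditional probability at least $1-kD/n$. So replacing $G-s$ by $G$ costs $O(1/n)$. Including tuples with repeated leaves also costs $O(1/n)$. Finally, replace each $q_{ij}/\varepsilon$ by $p_{ij}$, one factor at a time, using (3). The result is $\mathbb E[S\mid\mathcal F]$. Hence

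$$|\mathbb E[\hat S-S\mid\mathcal F]|\le\frac Cn\Big(1+\frac{|E(G^0)|}n\Big),$$

and the right side has second moment $O(n^{-2})$.

*Conditional variance.* For $e\notin G^0$, let $\Delta_e$ denote the change caused by toggling $e$ in $H$. Let $N_e$ count the nodes within distance $L+2$ of its endpoints in $G$. This count does not depend on whether $e$ is present.

A star term changes only if the star has a node within distance $L$ of those endpoints. All its nodes are then counted by $N_e$. Thus $|\Delta_e\hat S|\le2N_e^{k+1}/(n\varepsilon^k)$.

At most $N_e$ values of each probe change, so each $\mu_i$ changes by at most $2DN_e/n$. Since $|\mu_i|\le D$, we get $|\Delta_eS|\le CN_e/n$.

The variable $N_e$ is stochastically dominated by the population up to generation $L+2$ of a branching process with two ancestors and $\mathrm{Bin}(n,D/n)$ offspring. Its moments are therefore bounded uniformly in $n$. Efron–Stein gives

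$$\mathbb E\operatorname{Var}(\hat S-S\mid\mathcal F)\le\frac Dn\sum_e\frac{C\,\mathbb EN_e^{2k+2}}{n^2}=O(1/n).\qquad\square$$

### A.3 Proof of Lemma 2

Put $M_{ab}=(1-\varepsilon)dB_{ab}\pi_b$ and $t^{(0)}_a=\sum_bM_{ab}$. Define recursively

$$t_a^{(r)}=\sum_bM_{ab}\,e^{t_b^{(r-1)}-t_b^{(0)}}\int e^{-\langle\omega_r,\tilde x\rangle}\,d\nu_b(x).\tag{4}$$

By (T4) and the Poisson generating function, the class-$a$ value of $\mu_i(g)$ converges to $t_a^{(K)}/(1-\varepsilon)$. Since $\tilde x$ is bounded, $t_a^{(r)}$ is analytic on the whole space of real $(\omega_1,\dots,\omega_r)$. A nonzero analytic function vanishes only on a null set. It therefore suffices to show that the functions $t_a^{(K)}$ are distinct.

Let $\mathcal P_r$ group the classes whose functions $t_a^{(r)}$ coincide. Induction gives

$$t_a^{(r+1)}(0,\omega_2,\dots,\omega_{r+1})=t_a^{(r)}(\omega_2,\dots,\omega_{r+1}).$$

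So $\mathcal P_{r+1}$ refines $\mathcal P_r$, and $\mathcal P_{r+1}=\mathcal P_r$ for some $1\le r\le K$. Both $t^{(r)}$ and $t^{(0)}$ are constant on the cells of this partition.

Take $a,a'$ in one cell. For each cell $V$, put $\delta_V=\sum_{b\in V}(M_{ab}-M_{a'b})\nu_b$. By (4),

$$\sum_Ve^{t_V^{(r)}-t_V^{(0)}}\int e^{-\langle\omega_{r+1},\tilde x\rangle}\,d\delta_V\equiv0 .$$

Choose $\omega_1,\dots,\omega_r$ at which the numbers $t_V^{(r)}$ are distinct. Varying the first coordinate of $\omega_r$ multiplies them all by an arbitrary $u>0$. The functions $u\mapsto\exp(ut_V^{(r)})$ are linearly independent, so every integral vanishes for every $\omega_{r+1}$.

The map $x\mapsto\tilde x$ is injective and bounded. Uniqueness of Laplace transforms gives $\delta_V=0$ for all $V$, so $\mathcal P_r$ is blind. By separation it consists of singletons, and so does $\mathcal P_K$. $\square$

### A.4 Proof of Theorem 1(a) and Corollary 1

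Fix $\omega$ as in Lemma 2. Let $w_a$ be the fraction of nodes in class $a$, and let $t_a$ be their value of $\mu_i(g)$. Then $m_k:=S_k(1)=\sum_aw_at_a^k$.

The matrix $(m_{k+l})_{k,l<K}$ equals $A\,\mathrm{diag}(w)A^\top$, where $A_{ka}=t_a^k$. Its limit is invertible, because the limiting $t_a$ are distinct and $w_a\to\pi_a>0$. With exact moments, the unique solution in step 2 gives the polynomial $\prod_a(t-t_a)$.

Simple real roots remain real and vary smoothly under small changes of the coefficients. So steps 2–4 define a smooth map near the limiting moments. By Lemma 1, in a suitable ordering, $\hat c_{ak}=c_{ak}+O_P(n^{-1/2})$. Here $\sum_kc_{ak}t_b^k=1\{a=b\}$, and therefore

$$\sum_kc_{ak}S_k(\phi)=\frac1n\sum_i\phi_i(G)1\{y_i=a\}=:J_a(\phi).$$

Since $|S_k(\phi)|\le D^k$, with probability tending to one

$$|\hat J_a(\phi)-J_a(\phi)|\le O_P(1)\sum_{k<K}|\hat S_k(\phi)-S_k(\phi)|+O_P(n^{-1/2}),\tag{5}$$

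where the $O_P$ terms do not depend on $\phi$.

Apply Lemma 1 with $\phi_i=\ell(z_i,a)$ and sum over $a$. This proves the risk bound. The confusion matrix is also estimated consistently, so under alignment step 5 selects the correct numbering with probability tending to one. Reverse Fatou removes the conditioning on $\omega$.

For Corollary 1(a), let $n_I$ be the size of group $I$, and let $nA_I$ be its number of correct predictions. Each $A_I$ is a risk. Assign the confidence $n\hat A_I/n_I$, clipped to $[0,1]$. Confidence bins are unions of groups, so $\mathrm{ECE}\le\sum_I|\hat A_I-A_I|$.

For (b), iterate the one-dimensional inequality $\sup|e|\le\int|e|+\int|e'|$ to get

$$\sup_w|e(w)|\le\sum_{I\subseteq[m]}\int_{[0,1]^m}|\partial_Ie|.$$

Apply this to $e(w)=(\hat S_k-S_k)(\ell_w(z,a))$. By linearity and Lemma 1, every integral has expectation $O(n^{-1/2})$. Then (5) gives $\sup_w|\hat R(\ell_w)-R(\ell_w)|=O_P(n^{-1/2})$, which implies the claim. $\square$

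### A.5 Proof of Theorem 1(b)

*A coarser model.* Let $c(a)$ be the cell of $a$, and define

$$\pi_U=\sum_{a\in U}\pi_a,\qquad\bar B_{UV}=\frac{1}{\pi_U\pi_V}\sum_{a\in U,\,b\in V}\pi_a\pi_bB_{ab}.$$

Taking total masses in Definition 1 shows that $\sum_{a\in U}\pi_aB_{ab}=\pi_U\bar B_{UV}$ for every $b\in V$. Averaging the measure in that definition over $a\in U$ then gives

$$\sum_{b\in V}(B_{ab}-\bar B_{UV})\pi_b\nu_b=0\qquad(a\in U).\tag{6}$$

Let $P$ be the law of $(c(y),X,G)$. Let $Q$ be its law when $B_{ab}$ is replaced by $\bar B_{c(a)c(b)}$.

*Second moment.* Draw $y_i,y_i'$ independently given the cell and $x_i$, and put $\zeta_i=(y_i,y_i')$. These pairs are i.i.d. By (T2),

$$\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2\le\mathbb E\exp\Big(\frac dn\sum_{i<j}\Psi(\zeta_i,\zeta_j)\Big),$$

where

$$\Psi\big((a,a'),(b,b')\big)=\frac{(B_{ab}-\bar B)(B_{a'b'}-\bar B)}{\bar B(1-d\bar B/n)},\qquad\bar B=\bar B_{c(a)c(b)}.$$

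Set $\Psi=0$ if $\bar B=0$. For large $n$ we have $|\Psi|\le M$, where $M\ge1$ depends only on $\pi,B$.

Conditioning on the cell and feature of $j$, (6) gives $\mathbb E\Psi(\zeta,\zeta_j)=0$ for every $\zeta$. Let $N_\zeta$ be the centred number of indices with $\zeta_i=\zeta$. Then

$$\sum_{i,j}\Psi(\zeta_i,\zeta_j)=\sum_{\zeta,\zeta'}N_\zeta N_{\zeta'}\Psi(\zeta,\zeta')\le MK^2\sum_\zeta N_\zeta^2 .$$

Remove the diagonal, then apply convexity and (T1). For $d<d_0:=1/(MK^4)$, the second moment is at most $e^{dM/2}(1-dMK^4)^{-1/2}$. By Cauchy–Schwarz, $Q(E_n)\to0$ implies $P(E_n)\to0$.

*The second target.* Start from the coarser model. Whenever $f(x_i)$ lies in the cell of $y_i$, replace $y_i$ by $f(x_i)$ independently with a small probability $\eta>0$. The result is a $K$-class CSBM whose observations still have their $Q$-law.

The limiting accuracy increases by

$$\eta\Pr\big(f(x)\ne y,\ c(f(x))=c(y)\big)>0.$$

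Alignment, if present, persists for small $\eta$. An estimator consistent on this target converges to the larger accuracy under $Q$, hence also under $P$. It is therefore inconsistent on the original target.

For the last assertion, let $f$ be constant, equal to a class in a non-singleton cell. For small $\eta$, that class's new proportion differs from every $\pi_b$. $\square$

### A.6 Proof of Theorem 2: upper bounds

Let bars denote node averages on $G$. Put $\alpha=\overline{\hat yy}=2\,\mathrm{acc}-1$ and $\beta=\overline{gy}$. Since $\mu_i(g)=d(\bar g+\theta\beta y_i)$,

$$S_2(1)-S_1(1)^2=d^2\theta^2\beta^2(1-\bar y^2),$$

$$S_1(\hat y)-S_0(\hat y)S_1(1)=d\theta\beta\big(\alpha-S_0(\hat y)\bar y\big).$$

Write $s=d|\theta\beta|$. By Lemma 1 and $\mathbb E\bar y^2=1/n$, there is $A=A(d,L,\varepsilon)\ge1$ such that, with probability at least $0.9$,

$$|\hat V-s^2|\le\eta,\qquad\big||\hat C|-s|\alpha|\big|\le\eta,\qquad\eta=An^{-1/2}.$$

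Work on this event. If $s^2\ge2\eta$, then $\hat V\ge s^2/2\ge n^{-1/2}$, and (2) gives

$$\big|\hat\alpha-|\alpha|\big|\le2\eta/s+2|\alpha|\eta/s^2.\tag{7}$$

If $s^2<2\eta$, then

$$\hat\alpha\le n^{1/4}(s|\alpha|+\eta)\le\sqrt{2A}\,|\alpha|+An^{-1/4}.\tag{8}$$

*Parts (a) and (b).* Take $g=\hat y$, so that $\beta=\alpha$. In case (7) we have $|\theta\alpha|\gtrsim n^{-1/4}$, and the error is $O(n^{-1/2}\theta^{-2}|\alpha|^{-1})$. In case (8) we have $|\theta\alpha|\lesssim n^{-1/4}$, and the error is $O(n^{-1/4}|\theta|^{-1})$. In both cases,

$$\big|\hat\alpha-|\alpha|\big|\lesssim\min\Big\{\frac1{|\theta|n^{1/4}},\ \frac1{\theta^2|\alpha|\sqrt n}\Big\}.$$

This proves both upper bounds.

*Part (c).* By (7), it suffices to compute from $G^0$ a witness with $|\beta|$ bounded below, uniformly in the unknown $\theta$.

Choose $\varepsilon>0$ and $0<\theta_1<\theta_0$ such that $d_1=(1-\varepsilon)^2d$ satisfies $d_1\theta_1^2>1$. Split $G^0$ again at rate $\varepsilon$, into a retained graph $G^1$ and held-out edges $H^1$.

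For each $u\in\{0,n^{-2},2n^{-2},\dots,1\}$, form a graph from $G^1$. Each pair keeps its status with probability $u$ and is otherwise redrawn as $\mathrm{Bernoulli}(d_1/n)$. This is a binary model with parameters $(d_1,u\theta)$. For one value of $u$, its joint law with $y$ is within total variation $O(1/n)$ of one of the models $(d_1,\pm\theta_1)$.

Run (T3) for both signs on every such graph. Uniformly in $|\theta|\ge\theta_0$, with probability tending to one, some candidate among the $O(n^2)$ outputs has $|\beta|\ge c_0$.

To select a candidate, put $d_2=\varepsilon(1-\varepsilon)d$ and

$$W(g)=\frac2n\sum_{\{i,j\}\in H^1}g_ig_j-d_2\bar g^2 .$$

Condition on $y$, $G^1$ and the candidates. By (3), the mean of $W(g)$ is $d_2\theta\beta^2+o_P(1)$, uniformly in $g$. By Bernstein's inequality, a deviation exceeding $n^{-1/4}$ has probability at most $2e^{-c\sqrt n}$. A union bound shows that the candidate maximizing $|W|$ has $\beta^2\ge c_0^2-o_P(1)$. $\square$

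### A.7 Proof of Theorem 2: lower bounds

Let $x_i=y_is_i$, where the $s_i$ are i.i.d. signs of mean $\alpha\in[0,1]$, independent of $y$. They are then also independent of $X$. Let $P_{\theta,\alpha}$ be the law of $(X,G)$. The classifier $\hat y_i=x_i$ has expected accuracy $(1+\alpha)/2$. Write $\lambda=d\theta^2$.

**Lemma 3.** *(i) There are absolute constants $c_1,C_1>0$ such that, if $n\ge4d$, $0\le\theta\le\frac12$ and $\lambda\le c_1$, then*

$$1+\chi^2(P_{\theta,\alpha}\,\|\,P_{\theta\alpha^2,1})\le\exp\Big(C_1\big[\lambda+n\lambda^2\alpha^4(1-\alpha^2)^2\big]\Big).$$

*(ii) If $\lambda\le\lambda_0<1$, $\alpha\le n^{-1/4}$ and $n$ is large, then $\mathrm{TV}(P_{\theta,\alpha},P_{\theta,0})^2\le C(\lambda_0)\,n\alpha^4$.*

*Proof of (i).* Use (T2) with $q_{ij}=d(1+\theta\alpha^2x_ix_j)/n$, so that

$$p_{ij}-q_{ij}=\frac{d\theta}nx_ix_j(s_is_j-\alpha^2).$$

Since $q_{ij}(1-q_{ij})\ge d/(4n)$, we obtain $1+\chi^2\le\mathbb Ee^Y$, where

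$$Y=\frac1n\sum_{i<j}(w_0+w_1x_ix_j)(s_is_j-\alpha^2)(s_i's_j'-\alpha^2).$$

Here $s'$ is an independent copy of $s$, and the constants satisfy $|w_0|,|w_1|\le4\lambda$.

Put $u_i=s_i-\alpha$, $u_i'=s_i'-\alpha$ and $v_i=u_iu_i'$. The product of the last two factors equals

$$\alpha^2(v_i+v_j)+\alpha^2(u_iu_j'+u_ju_i')+\alpha v_i(u_j+u_j')+\alpha v_j(u_i+u_i')+v_iv_j .$$

So $Y$ is the sum of one linear term $t\sum_iv_i$, with $|t|\le4\lambda\alpha^2$, and seven terms of the form $\frac cn\sum_{i\ne j}\xi_i\zeta_j$. In each of these, $|c|\le4\lambda$, and the pairs $(\xi_i,\zeta_i)$ are i.i.d. with centred coordinates bounded by $4$. In particular, $x_ix_j(v_i+v_j)$ yields such a term, with $\xi_i=x_iv_i$ and $\zeta_j=x_j$.

Each of the seven terms is at most

$$\frac{2\lambda}n\Big[\Big(\sum_i\xi_i\Big)^2+\Big(\sum_i\zeta_i\Big)^2\Big]+64\lambda .$$

For small $\lambda$, Cauchy–Schwarz and (T1) bound the exponential moment of eight times this quantity by $e^{O(\lambda)}$.

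For the linear term, $|8tv_i|\le1$ and $\mathbb Ev_i^2=(1-\alpha^2)^2$. Hence $\mathbb Ee^{8t\sum_iv_i}\le\exp(64nt^2(1-\alpha^2)^2)$. Hölder's inequality with eight factors completes the proof.

*Proof of (ii).* Let $\Lambda_\alpha=dP_{\theta,\alpha}/dP_{0,0}$ and $t=\lambda/(n-d)$. For i.i.d. signs $\xi_i$ of mean $m$, define

$$\Phi(m)=\mathbb E\prod_{i<j}(1+t\xi_i\xi_j).$$

By (T2), $\langle\Lambda_\alpha,\Lambda_{\alpha'}\rangle=\Phi(\alpha\alpha')$ in $L^2(P_{0,0})$. Therefore $\|\Lambda_\alpha-\Lambda_0\|^2=\Phi(\alpha^2)-\Phi(0)$.

Expand the product over edge sets. Every graph has an even number of odd-degree vertices, so $\Phi$ is a polynomial in $m^2$ with nonnegative coefficients. Since $\alpha^2\le n^{-1/2}$,

$$\Phi(\alpha^2)-\Phi(0)\le n\alpha^4\,\Phi(n^{-1/2}).$$

At $m=n^{-1/2}$, Hoeffding's lemma gives

$$\Phi(n^{-1/2})\le\mathbb Ee^{t(\sum_i\xi_i)^2/2}=\mathbb Ee^{Z\sqrt t\sum_i\xi_i}\le\mathbb Ee^{Z\sqrt{nt}+ntZ^2/2}.$$

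This is bounded, because $nt\le(1+\lambda_0)/2<1$ for large $n$. Total variation is at most half the $L^2$ distance. $\square$

**Step 1: $r_n^*\gtrsim n^{-1/2}$ in every case.** Take $\theta=\theta_0$, and choose $\rho<1$ with $(1+\rho)/2>a_0$. Flag each node independently with probability $\rho$. Its feature consists of the flag and a sign. The sign equals $y_i$ for flagged nodes and is an independent fair sign otherwise. Predict that sign. Then $\mathrm{acc}\ge a_0$ with probability tending to one.

Let $I$ be the set of unflagged isolated nodes. First and second moments give $|I|/n\to(1-\rho)e^{-d}$, uniformly in $\theta$. The fractions of positive labels and positive predictions in $I$ both tend to $\frac12$.

Condition on $X$, $G$, the labels outside $I$, and the number of positive labels in $I$. By symmetry, the positive nodes form a uniform subset of $I$ of that size. The number of correct predictions is a constant plus twice a hypergeometric variable. By Stirling's formula, its point masses are $O(n^{-1/2})$.

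Every estimator therefore satisfies $\Pr(|\hat a-\mathrm{acc}|\le cn^{-1/2})\le Cc+o(1)$. Taking $c$ small proves the claim, and with it the lower bound in (c).

**Step 2: a two-point bound.** Suppose $\theta,\theta'\ge\theta_0$ and $\mathrm{TV}(P_{\theta,\alpha},P_{\theta',\alpha'})\le\frac13$. Put $\Delta=|\alpha-\alpha'|/2$, and suppose both expected accuracies are at least $a_0+\Delta/8$. Then $r_n^*\gtrsim\Delta$.

For $\Delta\le20/\sqrt n$, this follows from Step 1. Otherwise, by Chebyshev's inequality, each accuracy is within $\Delta/8$ of its mean with probability at least $24/25$. An estimator achieving $r<\Delta/4$ would be within $3\Delta/8$ of the respective mean with probability at least $0.71$ under each law. These two events are disjoint, so $\mathrm{TV}\ge0.42$, a contradiction.

**Step 3: choosing the pairs.** Fix $\theta_*\le\frac18$ with $d\theta_*^2$ sufficiently small. Below, $c>0$ is a sufficiently small constant. Recall that $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

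*Part (a).* For $\theta_0>\theta_*$, use Step 1. For $\theta_0\le\theta_*$, set

$$1-\alpha=c\min\{1,\theta_0^{-2}n^{-1/2}\},\qquad c\le1-a_0.$$

Compare $P_{\theta_0/\alpha^2,\alpha}$ with $P_{\theta_0,1}$. The exponent in Lemma 3(i) is $O(d\theta_*^2+d^2c^2)$. So Step 2 applies, with $\Delta=(1-\alpha)/2$.

*Part (b).* For $\theta_0\le\theta_*$, set

$$\alpha=c\min\{1,\theta_0^{-1}n^{-1/4}\}.$$

By Lemma 3(i), both $P_{4\theta_0,\alpha}$ and $P_{\theta_0,2\alpha}$ are within $\frac16$ of $P_{4\theta_0\alpha^2,1}$. Step 2 applies with $\Delta=\alpha/2$.

Finally, let $d\theta_0^2\le\lambda_0$ and $\alpha=cn^{-1/4}$. By Lemma 3(ii), both $P_{\theta_0,\alpha}$ and $P_{\theta_0,2\alpha}$ are within $\frac16$ of $P_{\theta_0,0}$. Step 2 gives $r_n^*\gtrsim n^{-1/4}$. This covers $\theta_0>\theta_*$ and the assertion about known $\theta$. $\square$

### A.8 Proof of Proposition 1

Let $W=\mathrm{diag}(w_a)$, and draw a standard Gaussian $v\in\mathbb R^K$. The star moments with witnesses $g^b$ and $k\le3$ determine

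$$M_1(\phi)=TJ(\phi),\qquad M_2=TWT^\top,\qquad M_3=\sum_aw_a\langle v,t_a\rangle t_at_a^\top .$$

The matrix $M_2^{-1/2}TW^{1/2}$ is orthogonal. Its columns $o_a$ are eigenvectors of $M_2^{-1/2}M_3M_2^{-1/2}$, with eigenvalues $\langle v,t_a\rangle$. Moreover,

$$J_a(\phi)=\big\langle o_a,M_2^{-1/2}M_1(1)\big\rangle\,\big\langle o_a,M_2^{-1/2}M_1(\phi)\big\rangle ,$$

because the two factors are $\sqrt{w_a}$ and $J_a(\phi)/\sqrt{w_a}$. The sign of $o_a$ cancels. Substitute the estimated moments, and clip the resulting risk to $[-1,1]$.

There are $O(K^3)$ moments. By Lemma 1, their total squared error is $O(K^3/(\delta n))$ with probability at least $1-\delta/2$. On the assumed event, $M_2\succeq\tau^3I$ and $\tau\le\|t_a-t_b\|\le2D$ for $a\ne b$. Except with probability $\delta/2$, we also have $\|v\|^2\le4K/\delta$, and all eigenvalue gaps are at least $\delta\tau/(2K^2)$.

The inverse square root is Lipschitz with constant $O(\tau^{-9/2})$ on matrices $\succeq\tau^3I/2$. Together with Davis–Kahan, this shows that errors are amplified by at most a fixed polynomial in $K/(\tau\delta)$. If $n$ is too small for these perturbation bounds, clipping makes the claim trivial. $\square$

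### A.9 Proof of Proposition 2

For each $1\le k<2K$, draw $m$ stars independently and uniformly from the $N_k(G)$ ordered $k$-stars of $G$. Delete their edges to obtain $G'$. If some $N_k(G)$ is zero, delete nothing.

Compare this with an ideal experiment. Given $(X,y)$, draw $G'$ from the original model. Independently draw $m$ stars for each $k$, with probabilities $p_s/Z_k$, where $p_s=\prod_{e\in s}p_e$ and $Z_k=\sum_sp_s$. With probability tending to one, $Z_k\asymp n$.

A fixed node lies in a given ideal star with probability $O(1/n)$. Since $m^2=o(n)$, the stars are vertex-disjoint and share no edge with $G'$, with probability tending to one. On this event, let $G$ be the union of $G'$ and the stars. The likelihood ratio of the real experiment to the ideal one is

$$\prod_{e\in\text{stars}}(1-p_e)^{-1}\prod_k\big(Z_k/N_k(G)\big)^m .$$

In the ideal experiment, Lemma 1 with $\varepsilon=1$ and all probes equal to $1$ gives $N_k(G')=Z_k+O_P(\sqrt n)$. Also,

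$$0\le N_k(G)-N_k(G')\le\sum_{v\in\text{stars}}\big(\deg_{G'}(v)+2K\big)^k=O_P(m).$$

The ratio thus tends to $1$ in probability. Total variation equals $\mathbb E_{\rm ideal}(1-\text{ratio})_+$, so it tends to zero. This proves (a), and it allows (b) to be proved in the ideal experiment.

Compute the network's outputs and the witness (1) on $G'$. Average $\phi_i\prod_lg_{j_l}$ over the $m$ sampled $k$-stars. Given $(X,y,G')$, this average has mean $(n/Z_k)(S_k(\phi)+O(1/n))$ and variance at most $1/m$. Multiplying it by $N_k(G')/n$ estimates $S_k(\phi)$ within $O_P(m^{-1/2})$. Lemma 2 with $\varepsilon=0$ and the argument of A.4 finish the proof. $\square$

### A.10 Proof of Proposition 3

For $\mu\in[0,D]^K$, define a probability vector by $\psi_a(\mu)\propto(\gamma+\mu_a-\max_b\mu_b)_+$. It is continuous. It puts all its mass on $a$ whenever $\mu_a$ exceeds every other coordinate by at least $\gamma$.

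With $\mu_i=(\mu_i(g^b))_b$, the quantity

$$\frac1n\sum_{i,a}\ell(z_i,a)\psi_a(\mu_i)$$

therefore differs from $R(\ell)$ by at most $b_\gamma$. By the Weierstrass theorem, each $\psi_a$ can be replaced by a polynomial with uniform error at most $\tau/K$. The resulting expression is a finite linear combination of star moments. Lemma 1 with $\varepsilon=1$ estimates it with expected error $O(n^{-1/2})$. $\square$
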